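# Norm Convergence of Regularized Total Variation Penalty Methods for Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobson and Scherzer stabilized the gradient in total variation denoising. They proved that the reconstructions converge in $L^2$ and that their penalties converge to the variation of the true image. We strengthen this theorem for their resolvent approximation of the gradient, with natural boundary conditions on a bounded Lipschitz domain. Let the noise level $\delta$, the penalty weight $\alpha$, the smoothing parameter $\beta$ and the stabilization parameter $\gamma$ tend to zero. Their conclusion holds for every image in $BV\cap L^2$ if $\delta^2=o(\alpha+\gamma)$. The stabilized gradient of the *error* tends to zero in $L^1$ for $H^1$ images if $\delta^2=o(\alpha\beta^2+\gamma)$. It does so for piecewise $H^1$ images with jumps and no Cantor part if also $\alpha=O(\sqrt\gamma)$, and for all images in $BV\cap L^2$ if also $\alpha=O(\gamma)$. On the unit cube in dimension $d\ge2$, each of these four conditions is necessary for its class of images.

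## 1 Introduction

Let $z$ be a measurement of an image $u_*$ with $\|z-u_*\|\le\delta$, where $\|\cdot\|$ is the norm of $L^2(\Omega)$. Total variation denoising [1, 17] minimizes

$$F_z(u):=\tfrac12\|u-z\|^2+\alpha J_\beta(u),\qquad J_\beta(u):=\int_\Omega|\nabla u|_\beta+|D^su|(\Omega),\tag{1.1}$$

where $|a|_\beta:=\sqrt{|a|^2+\beta^2}$ and $Du=\nabla u\,dx+D^su$. We write $J:=J_0$. Following Groetsch [11], Dobson and Scherzer [9] replaced the unbounded operator $L=\nabla$ by

$$L_\gamma:=LR_\gamma,\qquad R_\gamma:=(I+\gamma L^*L)^{-1},\tag{1.2}$$

and studied the minimizer $u_\delta$ of

$$f_z(u):=\tfrac12\|u-z\|^2+\alpha J_{\beta\gamma}(u),\qquad J_{\beta\gamma}(u):=\int_\Omega|L_\gamma u|_\beta .\tag{1.3}$$

Put $J_\gamma(u):=\int_\Omega|L_\gamma u|$. Their convergence theorem [9, Theorem 2.3] assumes that $\alpha,\beta,\gamma\to0$, that $\delta^2/\alpha\to0$, and that

$$J_\gamma(u_*)\to J(u_*).\tag{1.4}$$

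Its conclusion is

$$\|u_\delta-u_*\|\to0,\qquad J_{\beta\gamma}(u_\delta)\to J(u_*).\tag{1.5}$$

The theorem also admits other consistent approximations of the gradient. For (1.2), assumption (1.4) is verified in [9] only for $u_*\in D(L)$, which excludes edges. Moreover, (1.5) allows a ramp to be reconstructed as a fine staircase. The authors remark that convergence of the variation of the error is usually out of reach.

Here we determine when it holds, in the form

$$J_\gamma(u_\delta-u_*)=\int_\Omega|L_\gamma u_\delta-L_\gamma u_*|\to0 .\tag{1.6}$$

The operator $L_\gamma$ is needed in (1.6), because $u_\delta-z\in H^1(\Omega)$, so that $u_\delta\notin BV(\Omega)$ for rough data. For $D(L)=H^1(\Omega)$ on a bounded Lipschitz domain, we prove (1.4) for all $u_*\in BV(\Omega)\cap L^2(\Omega)$. We then obtain the following results as $\delta,\alpha,\beta,\gamma\to0$.

| Images in $L^2(\Omega)$ | Conclusion | Condition |
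|---|---|---|
| $BV$ | (1.5) | $\delta^2=o(\alpha+\gamma)$ |
| $W^{1,1}$ and piecewise $H^1$ | (1.5), (1.6) | $\delta^2=o(\alpha\beta^2+\gamma)$ |
| $SBV$ and piecewise $H^1$ | (1.5), (1.6) | $\delta^2=o(\alpha\beta^2+\gamma)$, $\alpha=O(\sqrt\gamma)$ |
| $BV$ | (1.5), (1.6) | $\delta^2=o(\gamma)$, $\alpha=O(\gamma)$ |

On the unit cube with $d\ge2$, the condition in each row is necessary for the conclusion to hold for all images of that row and all data.

Later work on total variation regularization gives rates in the Bregman distance [4], strict convergence under discretization [16], and Hausdorff convergence of level sets [12]. These notions do not exclude staircasing. For fixed $\beta>0$, strong convergence of gradients can be deduced from strict convexity, in the manner of Visintin [18]. That convexity degenerates as $\beta\to0$. We use instead an interior estimate which is uniform in all parameters. It comes from differentiating the optimality condition, a classical device which was applied to (1.1) by Caselles, Chambolle and Novaga [5] and, on convex domains, by Łasica and Rybka [13]. Property (1.4) is a resolvent form of De Giorgi's definition of the variation [7]. Its semigroup form is known on smooth domains [3], and up to constants in metric spaces [14]. To our knowledge, the conditions for (1.6) and their necessity are new.

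Section 2 proves convergence, and Section 3 proves necessity. Section 4 carries the results over to the iterates of the fixed point scheme in [9]. It also shows that the minimizers of (1.1) satisfy $J(u_\delta-u_*)\to0$ for every $u_*\in W^{1,1}\cap L^2$ if $\delta^2=o(\alpha\beta^2)$.

## 2 Stability and Convergence in Norm

The following conventions apply to (1.3) throughout.

- $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $V:=D(L)$ is $H^1(\Omega)$ or $H_0^1(\Omega)$.
- Limits are taken along a sequence $(\delta,\alpha,\beta,\gamma)\to0$ with $\delta\ge0$ and $\alpha,\beta,\gamma\in(0,1]$.
- $u_*\in BV(\Omega)\cap L^2(\Omega)$ satisfies (1.4), and $\|z-u_*\|\le\delta$.
- $u_\delta$ is any element with $f_z(u_\delta)\le\min f_z+\delta^2$, and $\hat u$ is the minimizer of $f_{u_*}$.

We call $u_*$ *piecewise $H^1$* if $u_*\in H^1_{loc}(\Omega\setminus K)$ for a relatively closed set $K$ of Lebesgue measure zero. The space $SBV$ consists of the $BV$ functions without Cantor part. For these, $D^su_*$ is concentrated on countably many $C^1$ hypersurfaces [2, Chapters 3 and 4].

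The function $v=R_\gamma u\in V$ is characterized by

$$\langle v,\psi\rangle+\gamma\langle\nabla v,\nabla\psi\rangle=\langle u,\psi\rangle\quad\text{for all }\psi\in V.\tag{2.1}$$

By the spectral theorem, $\|R_\gamma\|\le1$, $R_\gamma\to I$ strongly, and $\|L_\gamma\|\le1/(2\sqrt\gamma)$. For $u\in BV\cap L^2$ and $\psi\in C_0^\infty(\Omega;\mathbb R^d)$, testing (2.1) with $\operatorname{div}\psi$ gives

$$\int_\Omega\psi\cdot L_\gamma u=\int_\Omega\psi\cdot dDu+\gamma\langle\nabla\operatorname{div}\psi,L_\gamma u\rangle.\tag{2.2}$$

The minimizer $u$ of $f_z$ exists and is unique [9, Theorem 2.1]. It satisfies $u-z+\alpha L_\gamma^*p=0$ with $p=L_\gamma u/|L_\gamma u|_\beta$. In particular,

$$\langle u-z,\psi-\gamma\Delta\psi\rangle+\alpha\langle p,\nabla\psi\rangle=0\quad\text{for all }\psi\in C_0^\infty(\Omega).\tag{2.3}$$

Let $E(a,b):=|a|_\beta-|b|_\beta-b\cdot(a-b)/|b|_\beta\ge0$ be the Bregman distance of $|\cdot|_\beta$. The optimality condition for $\hat u$ shows that, for every $u\in L^2(\Omega)$,

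$$f_z(u)-f_z(\hat u)=\tfrac12\|u-\hat u\|^2+\alpha\int_\Omega E(L_\gamma u,L_\gamma\hat u)-\langle z-u_*,u-\hat u\rangle.\tag{2.4}$$

**Lemma 2.1 (Stability)** *We have*

$$\|u_\delta-\hat u\|\le3\delta,\qquad\int_\Omega E(L_\gamma u_\delta,L_\gamma\hat u)\le\frac{3\delta^2}{2\alpha}.\tag{2.5}$$

*Moreover, $J_{\beta\gamma}(\hat u)\to J(u_*)$ and $\|u_\delta-u_*\|^2\le18\delta^2+o(\alpha)$.*

**Proof:** With $t=\|u_\delta-\hat u\|$, identity (2.4) gives $\frac12t^2+\alpha\int E\le\delta t+\delta^2$. This implies (2.5). By minimality,

$$\tfrac12\|\hat u-u_*\|^2\le\alpha\big(J_{\beta\gamma}(u_*)-J_{\beta\gamma}(\hat u)\big),$$

and $J_{\beta\gamma}(u_*)\to J(u_*)$ by (1.4). Hence $\hat u$ and $R_\gamma\hat u$ tend to $u_*$ in $L^2$. Since $J_{\beta\gamma}(\hat u)\ge J(R_\gamma\hat u)$ and $J$ is lower semicontinuous, $J_{\beta\gamma}(\hat u)\to J(u_*)$. Therefore $\|\hat u-u_*\|^2=o(\alpha)$. □

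The next lemma shows that exact data cause no staircasing where the image is locally $H^1$, whatever the relative sizes of $\alpha,\beta,\gamma$.

**Lemma 2.2 (Interior estimate)** *Let $U\subset\Omega$ be open, let $u_*\in H^1_{loc}(U)$, and put $v=R_\gamma\hat u$. Then $L_\gamma\hat u$ and $L_\gamma u_*$ tend to $\nabla u_*$ in $L^2_{loc}(U)$. For every compact $U'\subset U$,*

$$\int_{U'}\Big(\frac{\alpha\beta^2}{|\nabla v|_\beta^3}+\gamma\Big)|D^2v|^2\to0 .\tag{2.6}$$

**Proof:** Put $e=\hat u-u_*$. By (2.3), $e-\gamma\Delta e=\alpha\operatorname{div}p$ with $|p|\le1$, so $e\in H^1_{loc}(\Omega)$. Since $v-\gamma\Delta v=\hat u$, it follows that $v\in H^3_{loc}(U)$. Fix $k$ and put $w=\partial_kv$. Then $\partial_kp=A\nabla w$, where

$$A=\frac{I-p\otimes p}{|\nabla v|_\beta},\qquad\frac{\beta^2}{|\nabla v|_\beta^3}I\le A\le\frac1{|\nabla v|_\beta}I .$$

Differentiating (2.3) gives

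$$\langle\partial_ke,\psi-\gamma\Delta\psi\rangle+\alpha\langle A\nabla w,\nabla\psi\rangle=0\tag{2.7}$$

for all $\psi\in H^2$ with compact support in $U$.

Choose $\chi\in C_0^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $U'$, and take $\psi=\chi^4w$. With $a=\chi^2\partial_ke$ and $g=\chi^2\partial_ku_*$,

$$\psi-\gamma\Delta\psi=\chi^2(a+g-r),\qquad r:=\gamma\big(8\chi\nabla\chi\cdot\nabla w+(12|\nabla\chi|^2+4\chi\Delta\chi)w\big).\tag{2.8}$$

The interior $H^2$ estimate for the Laplacian yields

$$\|r\|\le C_\chi\gamma\big(\|\Delta v\|+\|v\|_{H^1}\big)\le C_\chi\big(\|v-\hat u\|+2\sqrt\gamma\,\|\hat u\|\big)\to0 .$$

By the Cauchy–Schwarz inequality for the form $A$, and because $w^2A\le|\nabla v|\,I$,

$$A\nabla w\cdot\nabla\psi\ge\tfrac12\chi^4A\nabla w\cdot\nabla w-8|\nabla\chi|^2|\nabla v| .$$

Thus (2.7) implies

$$\|a\|^2+\frac\alpha2\int_\Omega\chi^4A\nabla w\cdot\nabla w\le\langle a,r-g\rangle+8\alpha\|\nabla\chi\|_\infty^2J_\gamma(\hat u).\tag{2.9}$$

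Hence $a$ is bounded in $L^2$. Since $e\to0$ in $L^2$, we get $a\rightharpoonup0$, and the right side of (2.9) tends to zero. This proves $\|a\|\to0$ and the first part of (2.6).

Now (2.8) shows that $\psi-\gamma\Delta\psi\to\chi^4\partial_ku_*$ in $L^2(\mathbb R^d)$. By Plancherel's theorem and dominated convergence, $\psi\to\chi^4\partial_ku_*$ in $L^2$ and $\gamma\|\nabla\psi\|^2\to0$. This gives the convergence of $L_\gamma\hat u$ and the rest of (2.6). The same argument with $v=R_\gamma u_*$ and $a=0$ in (2.8) gives the convergence of $L_\gamma u_*$. □

We can now prove the main result.

**Theorem 2.3 (Convergence)**

*(a) If $\delta^2=o(\alpha+\gamma)$, then (1.5) holds.*

*(b) Let $\delta^2=o(\alpha\beta^2+\gamma)$, and let $u_*$ be piecewise $H^1$. Then $L_\gamma u_\delta\to\nabla u_*$ in measure. If also $u_*\in W^{1,1}(\Omega)$, then (1.6) holds and $J(R_\gamma u_\delta-u_*)\to0$.*

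*(c) Let $\delta^2=o(\alpha\beta^2+\gamma)$ and $\alpha=O(\sqrt\gamma)$. If $u_*\in SBV(\Omega)$ is piecewise $H^1$, then (1.6) holds.*

*(d) If $\delta^2=o(\gamma)$ and $\alpha=O(\gamma)$, then (1.6) holds.*

**Proof:** (a) By Lemma 2.1, $u_\delta$ and $R_\gamma u_\delta$ tend to $u_*$ in $L^2$. Hence $\liminf J_\gamma(u_\delta)\ge J(u_*)$. From $f_z(u_\delta)\le f_z(u_*)+\delta^2$ and from (2.5), respectively, we obtain

$$J_{\beta\gamma}(u_\delta)\le J_{\beta\gamma}(u_*)+\frac{3\delta^2}{2\alpha},\qquad J_{\beta\gamma}(u_\delta)\le J_{\beta\gamma}(\hat u)+\frac{3\delta|\Omega|^{1/2}}{2\sqrt\gamma}.$$

Use the first bound when $\alpha\ge\gamma$ and the second otherwise.

(b) The hypothesis implies that of (a). Put $a=L_\gamma u_\delta$, $b=L_\gamma\hat u$ and $m=\max(|a|_\beta,|b|_\beta)$, so that $\int m$ is bounded. The Hessian of $|\cdot|_\beta$ is at least $\beta^2m^{-3}I$ on the segment $[a,b]$. Therefore $E(a,b)\ge\beta^2|a-b|^2/(2m^3)$. By Hölder's inequality and (2.5),

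$$\int_\Omega|a-b|^{1/2}\le\Big(\int_\Omega\frac{|a-b|^2}{m^3}\Big)^{1/4}\Big(\int_\Omega m\Big)^{3/4}\le C\Big(\frac{\delta^2}{\alpha\beta^2}\Big)^{1/4}.\tag{2.10}$$

Since $\|a-b\|\le3\delta/(2\sqrt\gamma)$, the same integral is also at most $C(\delta^2/\gamma)^{1/4}$. Thus $a-b\to0$ in measure. By Lemma 2.2 with $U=\Omega\setminus K$, both $L_\gamma u_\delta$ and $L_\gamma u_*$ tend to $\nabla u_*$ in measure.

If $u_*\in W^{1,1}$, their $L^1$ norms tend to $\|\nabla u_*\|_{L^1}$, by (a) and (1.4). The Riesz–Scheffé lemma then gives convergence in $L^1$.

(c) Here $\delta^2=o(\sqrt\gamma)$, so Lemma 2.1 gives

$$\|L_\gamma(u_\delta-u_*)\|^2=o(\gamma^{-1/2}).\tag{2.11}$$

Let $\varepsilon>0$. Choose a finite union $\Gamma\subset\Omega$ of compact subsets of $C^1$ hypersurfaces with $|D^su_*|(\Omega\setminus\Gamma)\le\varepsilon$. Its $r$-neighborhood $\Gamma_r$ has measure $O(r)$. Choose $\sigma\in C_0^\infty(\Omega;\mathbb R^d)$ with $|\sigma|\le1$ and $\int_\Gamma\sigma\cdot dDu_*\ge|Du_*|(\Gamma)-\varepsilon$.

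Put $r=M\sqrt\gamma$. Let $\theta_r\in C_0^\infty(\Gamma_r)$ satisfy $0\le\theta_r\le1$, $\theta_r=1$ on $\Gamma$, and $|D^j\theta_r|\le C_dr^{-j}$ for $j=1,2$. Applying (2.2) to $\psi=\theta_r\sigma$ gives

$$\liminf\int_{\Gamma_r}|L_\gamma u_*|\ge\int_\Gamma\sigma\cdot dDu_*-CM^{-2}J(u_*)\ge|D^su_*|(\Omega)-3\varepsilon,$$

once $M$ is fixed large enough. By (2.11) and the Cauchy–Schwarz inequality, $\int_{\Gamma_r}|L_\gamma(u_\delta-u_*)|\to0$.

By the proof of (b), there are sets $G$ with $|\Omega\setminus G|\to0$ on which $L_\gamma u_\delta-\nabla u_*$ and $L_\gamma u_*-\nabla u_*$ tend to zero uniformly. For $S=G\cup\Gamma_r$ it follows that

$$\int_S|L_\gamma(u_\delta-u_*)|\to0,\qquad\liminf\int_S|L_\gamma u_*|\ge J(u_*)-3\varepsilon .$$

The integrals of $|L_\gamma u_\delta|$ and $|L_\gamma u_*|$ over $\Omega$ both tend to $J(u_*)$. So each integral over $\Omega\setminus S$ is at most $3\varepsilon+o(1)$. Hence $\limsup J_\gamma(u_\delta-u_*)\le6\varepsilon$.

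(d) By Lemma 2.1, $\|L_\gamma(u_\delta-u_*)\|^2\le(18\delta^2+o(\alpha))/(4\gamma)\to0$. □

Parts (a) and (d) use only (1.4), lower semicontinuity, and the bound $\|L_\gamma\|=O(\gamma^{-1/2})$. They therefore hold for every family of operators admitted in [9, Theorem 2.3] that satisfies this bound. Parts (b) and (c) use the form (1.2).

It remains to verify (1.4). For $u_*\in V$ this is done in [9, Example 2.4]. With natural boundary conditions, no assumption on the image is needed.

**Theorem 2.4 (Consistency for images with edges)** *If $V=H^1(\Omega)$, then $J_\gamma(u)\to J(u)$ as $\gamma\to0$ for every $u\in BV(\Omega)\cap L^2(\Omega)$.*

**Proof:** By lower semicontinuity, only an upper bound is needed. Put $h=\sqrt\gamma$. Let $\omega$ be a bounded Lipschitz function on $\mathbb R^d$ with $\inf\omega>0$, and put $\Lambda=\|\nabla\omega/\omega\|_\infty$. We take $h$ so small that $\Lambda h$ is below a constant depending only on $\Omega$. The constants $C$ depend neither on $\omega$ nor on $h$.

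*Step 1.* We show that

$$\int_\Omega\omega|L_\gamma b|\le\frac Ch\int_\Omega\omega|b|\quad\text{for all }b\in L^2(\Omega).\tag{2.12}$$

By linearity we may assume $\operatorname{ess\,inf}b>0$. The maximum principle then gives $\operatorname{ess\,inf}w>0$ for $w=R_\gamma b$.

Fix $x\in\mathbb R^d$ and put $m=h^{-d}\int_{\Omega\cap B_{2h}(x)}w$ and $s=1/(2d)$. Let $\zeta$ be a cutoff function for $B_h(x)$ in $B_{2h}(x)$ with $|\nabla\zeta|\le2/h$. Following Moser [15], we test (2.1) with $\zeta^2w^{-s}$. Young's and Hölder's inequalities give

$$\int_\Omega\zeta^2w^{-1-s}|\nabla w|^2\le Ch^{-2}\int_{\Omega\cap B_{2h}(x)}w^{1-s}\le Ch^{d-2}m^{1-s}.$$

Thus $\varphi=\zeta w^{(1-s)/2}$ satisfies $\|\varphi\|^2+h^2\|\varphi\|_{H^1}^2\le Ch^dm^{1-s}$. We apply the Gagliardo–Nirenberg inequality

$$\|\varphi\|_{L^q}\le C\|\varphi\|_{H^1}^\theta\|\varphi\|^{1-\theta},\qquad q=\frac{2(1+s)}{1-s},\quad\theta=\frac{ds}{1+s}<1 .$$

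It yields $\int_{\Omega\cap B_h(x)}w^{1+s}\le Ch^dm^{1+s}$. By the Cauchy–Schwarz inequality, $\int_{\Omega\cap B_h(x)}|\nabla w|\le Ch^{d-1}m$.

Multiplying by $\omega(x)$ and integrating over $x$ gives $\int\omega|\nabla w|\le Ch^{-1}\int\omega w$. Testing (2.1) with $\omega$ gives $\int\omega w\le\int\omega b+h^2\Lambda\int\omega|\nabla w|$. The last term can be absorbed, and (2.12) follows.

*Step 2.* Let $g$ be smooth on $\mathbb R^d$. Let $Q$ run through the cubes of a grid of width $h$ that meet $\Omega$, with centers $x_Q$. Then $g-R_\gamma g=\sum_Qq_Q$, where $q_Q\in V$ solves

$$\langle q_Q,\psi\rangle+h^2\langle\nabla q_Q,\nabla\psi\rangle=h^2\int_{Q\cap\Omega}\nabla g\cdot\nabla\psi\quad\text{for all }\psi\in V.$$

Take $\psi=Wq_Q$ with the Agmon weight $W=\exp(\operatorname{dist}(\cdot,Q)/h)$. Since $W=1$ on $Q$ and $|\nabla W|\le W/h$, we get $\int W|\nabla q_Q|^2\le C\int_Q|\nabla g|^2$. Also $\int\omega^2/W\le Ch^d\omega(x_Q)^2$. By the Cauchy–Schwarz inequality and summation,

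$$\int_\Omega\omega|L_\gamma g|\le C\sum_Q\omega(x_Q)\,h^d\sup_Q|\nabla g| .\tag{2.13}$$

*Step 3.* Extend $u$ to $\bar u\in BV(\mathbb R^d)$ with $|D\bar u|(\partial\Omega)=0$ [2, Proposition 3.21]. Let $g$ be the mollification of $\bar u$ at scale $h$, and put $b=u-g$. The right sides of (2.12) and (2.13) are both at most $C\int_{\Omega+B_{Ch}}\omega\,d|D\bar u|$. Consequently,

$$\limsup_{\gamma\to0}\int_\Omega\omega|L_\gamma u|\le C\int_\Omega\omega\,d|Du| .\tag{2.14}$$

In particular, $J_\gamma(u)$ stays bounded.

*Step 4.* Let $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$, and put $v=R_\gamma u$. Near the support of $\chi$, mollifications of $u$ and $v$ satisfy $v_\varepsilon-\gamma\Delta v_\varepsilon=u_\varepsilon$. Convexity of $|\cdot|_\kappa$ gives Kato's inequality

$$\frac{|\nabla v_\varepsilon|^2}{|\nabla v_\varepsilon|_\kappa}-\gamma\Delta|\nabla v_\varepsilon|_\kappa\le|\nabla u_\varepsilon| .$$

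Multiply by $\chi$, integrate, and let $\kappa,\varepsilon\to0$. This gives

$$\int_\Omega\chi|L_\gamma u|\le\int_\Omega\chi\,d|Du|+\gamma\|\Delta\chi\|_\infty J_\gamma(u).$$

Add (2.14) with $\omega=1-\chi+\kappa$, and let $\kappa\to0$. We obtain

$$\limsup J_\gamma(u)\le J(u)+C\int_\Omega(1-\chi)\,d|Du| .$$

Letting $\chi\uparrow1$ completes the proof. □

**Example 2.5** *Let $V=H^1(\Omega)$, $\alpha=\delta$, $\beta=\delta^{1/3}$ and $\gamma=\delta^2$. By Theorems 2.3(c) and 2.4, (1.6) holds for every piecewise $H^1$ image in $SBV\cap L^2$. The linear filter alone does not achieve this. For $0\ne\chi\in C_0^\infty(\Omega)$ and $z-u_*=\delta\chi\cos(x_1/\delta)$, the quantity $J_\gamma(z-u_*)$ does not tend to zero.*

## 3 Necessity of the Parameter Conditions

In this section $V=H^1(\Omega)$, and $u_\delta$ is the exact minimizer of $f_z$.

**Theorem 3.1 (Sharpness)**

*(a) If $\delta^2/(\alpha+\gamma)\not\to0$, then (1.5) fails for $u_*=0$ and suitable data.*

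*(b) If $\Omega=(0,1)^d$ and $\delta^2/(\alpha\beta^2+\gamma)\not\to0$, then (1.6) fails for $u_*=x_1$ and suitable data.*

*(c) If $d\ge2$ and $\alpha/\sqrt\gamma$ is unbounded, then (1.6) fails, with exact data, for the indicator function of the region above some $C^1$ graph.*

*(d) If $d\ge2$ and $\alpha/\gamma$ is unbounded, then (1.6) fails, with exact data, for some $u_*\in BV(\Omega)\cap L^\infty(\Omega)$.*

**Proof:** (a) Put $\tau^2=\alpha+\gamma$, and pass to a subsequence with $\delta\ge c_0\tau$, where $c_0>0$. Let $\ell=M\tau$ with $M\ge1$, and fix $\chi\in C_0^\infty(\Omega)$ with $\|\chi\|=1$. Take $\psi=\chi\cos(x_1/\ell)$ and $z=c_0\tau\psi$. With $v=R_\gamma u_\delta$, equation (2.3) gives

$$c_0\tau\|\psi\|^2\le\langle z,\psi-\gamma\Delta\psi\rangle=\langle v,(I-\gamma\Delta)^2\psi\rangle+\alpha\langle p,\nabla\psi\rangle .$$

The last term is at most $C\alpha/\ell\le C\tau/M$. We have

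$$\psi=\partial_1\big(\ell\chi\sin(x_1/\ell)\big)-\ell\,\partial_1\chi\,\sin(x_1/\ell),$$

and $\gamma\le\ell^2$. Hence the first term on the right of the preceding inequality is at most $C\ell(J_\gamma(u_\delta)+\|v\|)$. Since $\|\psi\|^2\to\frac12$ and $\|v\|\to0$,

$$c_0/2\le C/M+CM\liminf J_\gamma(u_\delta).$$

For large $M$ this shows $\liminf J_\gamma(u_\delta)>0=J(u_*)$.

(b) Put $\tau^2=\alpha\beta^2+\gamma$, and pass to a subsequence with $\delta\ge c_0\tau$. Averaging over $x_2,\dots,x_d$ commutes with $R_\gamma$ and does not increase $f_{u_*}$. Therefore $\hat u$ depends only on $x_1$. Let $w=\partial_1R_\gamma\hat u$, which is continuous on $I_0=[\frac14,\frac34]$. By Lemma 2.2,

$$\int_{I_0}(w-1)^2\to0,\qquad\tau^2\int_{I_0\cap\{1/2<w<3/4\}}(w')^2\to0 .\tag{3.1}$$

Let $\ell=M\tau$ with $M\ge1$ fixed. Place $\lfloor1/(2\ell)\rfloor$ disjoint intervals $(t_i,t_i+\ell)$ in $I_0$, and call an interval good if $w\ge\frac12$ on it. On any other interval, either $w\le\frac34$ throughout, or $w$ crosses $[\frac12,\frac34]$. In the first case the interval contributes at least $\ell/16$ to the first integral in (3.1). In the second it contributes at least $1/(16\ell)$ to the second. So only $o(1/\ell)$ intervals are not good, and eventually at least $1/(4\ell)$ are good.

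Fix $0\ne\varphi_1\in C_0^\infty(0,1)$ with $|\varphi_1''|\le1$. For $0<\kappa\le\frac14$ put

$$\varphi(x)=\kappa\ell\sum_{i\text{ good}}\varphi_1'\Big(\frac{x_1-t_i}\ell\Big),\qquad\Phi=\varphi-\gamma\varphi'',\qquad z=u_*+\Phi .$$

Then $R_\gamma\Phi=\varphi$ and $c_1\kappa^2\ell^2\le\|\Phi\|^2\le C\kappa^2\ell^2$, where $c_1>0$ and $C$ depend only on $\varphi_1$. On the support of $\varphi$ we have $w+t\varphi'\ge\frac14$ for $0\le t\le1$. Hence $E(L_\gamma(\hat u+\Phi),L_\gamma\hat u)\le32\beta^2\kappa^2$.

Choose $M^2\ge128/c_1$, and then choose $\kappa$ so small that $\|\Phi\|\le c_0\tau\le\delta$. Two applications of (2.4) give

$$-\langle\Phi,u_\delta-\hat u\rangle\le f_z(u_\delta)-f_z(\hat u)\le f_z(\hat u+\Phi)-f_z(\hat u)\le-\tfrac14c_1\kappa^2\ell^2 .$$

Let $\Psi(x_1)=\int_0^{x_1}\Phi$, which vanishes outside $I_0$. By (2.1),

$$\langle\Phi,u_\delta-\hat u\rangle=\langle\gamma\Phi'-\Psi,\ \partial_1R_\gamma(u_\delta-\hat u)\rangle\le C\kappa\ell^2J_\gamma(u_\delta-\hat u).$$

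Thus $J_\gamma(u_\delta-\hat u)$ is bounded away from zero. But $J_\gamma(\hat u-u_*)\to0$ by Theorem 2.3(b) with $\delta=0$. Hence (1.6) fails.

(c), (d) Both parts follow from one Baire category argument. Pass to a subsequence, indexed by $j$, along which the respective ratio tends to infinity. Write $x=(x',x_d)$, and assume $(-4r,4r)^d\subset\Omega$. Let $P\subset\mathbb R^{d-1}$ be a closed cube containing the projection of $\Omega$, and put

$$\mathcal G=\{g\in C^1(P):\max|g|<r\}.$$

Let $\Theta$ be the set of nondecreasing functions on $\mathbb R$ that equal $0$ on $(-\infty,-r)$ and $1$ on $(r,\infty)$, with the $L^2$ metric. Let $H\in\Theta$ be the Heaviside function. We take $Y=\{H\}\times\mathcal G$ in case (c) and $Y=\Theta\times\mathcal G$ in case (d). In both cases $Y$ is a Baire space. The images

$$u[\theta,g](x):=\theta(x_d-g(x'))$$

belong to $BV\cap L^\infty$, and they depend continuously in $L^2$ on $(\theta,g)\in Y$.

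Fix $\chi(x)=\chi_1(x')\chi_2(x_d)\in C_0^\infty((-4r,4r)^d)$ with $0\le\chi_1,\chi_2\le1$, $\chi_1\ne0$, and $\chi_2=1$ on $[-2r,2r]$. Put

$$c_0=\Big(\int\chi_1\Big)\frac1{2\pi}\int_0^{2\pi}\cos t\,\sin(\cos t)\,dt>0 .$$

Let $Y_m$ be the set of $(\theta,g)\in Y$ such that $u_*=u[\theta,g]$ satisf/ies $J_\gamma(\hat u-u_*)\le c_0/2$ for all $j\ge m$. Minimizers depend continuously on the data, so $Y_m$ is closed. It suffices to show that $Y_m$ has empty interior.

Suppose $(\theta_0,g_0)$ is an interior point. By density we may take $g_0$ smooth. In case (d) we may also take $\theta_0$ Lipschitz, with $\theta_0'$ compactly supported in $(-r,r)$. Define

$$\begin{aligned}&\text{in case (c):}&&a=(\alpha\sqrt\gamma)^{1/2},&&\theta_j=H,\\&\text{in case (d):}&&a=(\alpha\gamma)^{1/4},&&\theta_j(y)=\theta_0\big(2\pi a\lfloor y/(2\pi a)\rfloor\big).\end{aligned}$$

Put $\vartheta=sx_1/a$ and $g_j=g_0+a\cos\vartheta$. If $s>0$ is fixed small enough, then $(\theta_j,g_j)\in Y_m$ for large $j$. For $z_j=u[\theta_j,g_j]$ and $z_0=u[\theta_0,g_0]$, the quantity $\|z_j-z_0\|^2$ is $O(a)$ in case (c) and $O(a^2)$ in case (d). In both cases,

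$$\|z_j-z_0\|^2=o(\alpha),\qquad\gamma=o(a^2).$$

Let $u_j$ minimize $f_{z_j}$, and put $v_j=R_\gamma u_j$. We regard $z_j$ as noisy data for $z_0$. Theorems 2.3(a) and 2.4 give $v_j\to z_0$ in $L^2$ and $J(v_j)\to J(z_0)$.

Put $y=x_d-g_0(x')$ and $T=e_1+(\partial_1g_0)e_d$. Then $\operatorname{div}T=0$, $T\cdot\nabla y=0$ and $T\cdot Dz_0=0$. By Reshetnyak's theorem [2, Theorem 2.39], the convergence just obtained implies $\int\phi(x,\nabla v_j)\to\int\phi(x,Dz_0)$ for one-homogeneous integrands $\phi$ that are bounded and continuous on $\Omega\times S^{d-1}$. Hence $\int_\Omega|T\cdot\nabla v_j|\to0$.

Take $\psi=\chi\cos\vartheta\,\sin(y/a)$. Since $a^{-1}\cos\vartheta\cos(y/a)=s^{-1}T\cdot\nabla(\sin\vartheta\cos(y/a))$, two integrations by parts give

$$\int_\Omega\psi\,\partial_dv_j=-\int_\Omega v_j\,\partial_d\chi\,\cos\vartheta\sin\frac ya+\frac1s\int_\Omega\sin\vartheta\cos\frac ya\,\big(\chi\,T\cdot\nabla v_j+v_j\,T\cdot\nabla\chi\big).$$

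The oscillating factors are bounded and tend weakly to zero, by the Riemann–Lebesgue lemma in the coordinates $(x',y)$. So the right side tends to zero.

On the other hand, $d\theta_j$ is a probability measure on $2\pi a\mathbb Z\cap[-r,r]$. By (2.2),

$$\int_\Omega\psi\,\partial_dR_\gamma z_j=\int\chi_1\cos\vartheta\,\sin(\cos\vartheta)\,dx'+O(\gamma a^{-2})\,J_\gamma(z_j)\to c_0 ,$$

because $J_\gamma(z_j)\le J(v_j)+c_0/2$ is bounded. As $|\psi|\le1$, it follows that $\liminf J_\gamma(u_j-z_j)\ge c_0$. This contradicts $(\theta_j,g_j)\in Y_m$. □

When $\alpha=O(\gamma)$, the conditions $\delta^2=o(\alpha\beta^2+\gamma)$ and $\delta^2=o(\gamma)$ coincide. Theorem 3.1 therefore gives necessity in all four rows of the table on the unit cube with $d\ge2$.

## 4 The Fixed Point Iteration and the Case $\gamma=0$

In [9], the functional (1.3) is minimized by the iteration of Vogel and Oman [19],

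$$u^{n+1}=\big(I+\alpha L_\gamma^*\,|L_\gamma u^n|_\beta^{-1}L_\gamma\big)^{-1}z .\tag{4.1}$$

The convergence result [9, Theorem 3.4] requires, among other things, $\alpha\|L_\gamma\|^2=O(\beta^2)$. The standard majorization argument (cf. [6, 8, 10]) avoids this restriction. We recall it in order to apply Theorem 2.3 to the iterates.

**Corollary 4.1** *Let $\delta>0$, $u^0=0$ and $\kappa=1+\alpha/(4\beta\gamma)$. Theorem 2.3 holds with $u_\delta=u^n$ whenever $n\ge\kappa\log(1+\|z\|^2/\delta^2)$.*

**Proof:** The inequality $|a|_\beta\le|b|_\beta+(|a|^2-|b|^2)/(2|b|_\beta)$, with $b=L_\gamma u^n$, gives a quadratic majorant of $f_z$. It is tangent to $f_z$ at $u^n$, its Hessian is at most $\kappa I$, and it is minimized by $u^{n+1}$. Since $f_z$ is $1$-strongly convex,

$$f_z(u^n)-f_z(u^{n+1})\ge\frac{\|f_z'(u^n)\|^2}{2\kappa}\ge\frac{f_z(u^n)-\min f_z}\kappa .$$

As $f_z(0)-\min f_z\le\frac12\|z\|^2$, we get $f_z(u^n)\le\min f_z+\delta^2$. □

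For the original problem (1.1), the optimality condition is of second order, and bounded nonlinear test functions become available. This removes the piecewise $H^1$ assumption. The estimate (4.2) below is an interior counterpart of the estimates on convex domains in [13].

**Theorem 4.2 (Convergence without stabilization)** *Let $u_*\in W^{1,1}(\Omega)\cap L^2(\Omega)$, let $\|z-u_*\|\le\delta$, and let $u_\delta$ minimize (1.1). If $\alpha,\beta\to0$ and $\delta^2=o(\alpha\beta^2)$, then $\|u_\delta-u_*\|+J(u_\delta-u_*)\to0$.*

**Proof:** Convergence in $L^2$ follows from $F_z(u_\delta)\le F_z(u_*)$. Add $\frac\varepsilon2\|\nabla u\|^2$ to $F_z$ and to $F_{u_*}$, and let $u^\varepsilon$ and $\hat u^\varepsilon$ be the respective minimizers in $H^1(\Omega)$.

By truncation, extension and mollification, every element of $BV\cap L^2$ is an $L^2$ limit of $H^1$ functions along which $J_\beta$ converges. So the minimal values converge as $\varepsilon\to0$, and $u^\varepsilon\to u_\delta$ in $L^2$ by strong convexity. Using lower semicontinuity, we choose $\varepsilon$, depending on the other parameters, so that both minimal values increase by at most $\alpha^2$ and

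$$J(u_\delta-u_*)\le J(u^\varepsilon-u_*)+\alpha .$$

Comparison with $u_*$ shows that $u^\varepsilon$ and $\hat u^\varepsilon$ tend to $u_*$ in $L^2$, that their variations tend to $J(u_*)$, and that $\varepsilon\|\nabla\hat u^\varepsilon\|^2\to0$. The added term contributes a nonnegative quantity to the analogue of (2.4). Hence (2.5) and (2.10) hold with $\nabla$ in place of $L_\gamma$, and $\nabla u^\varepsilon-\nabla\hat u^\varepsilon\to0$ in measure. By the Riesz–Scheffé lemma, it remains to prove that $w=\partial_k\hat u^\varepsilon$ tends to $g=\partial_ku_*$ in measure.

The equation for $\hat u^\varepsilon$ is uniformly elliptic, so $\hat u^\varepsilon\in H^2_{loc}(\Omega)$. With $A$ formed from $\nabla\hat u^\varepsilon$ as in Lemma 2.2, differentiation gives

$$\int_\Omega(w-g)\psi+\int_\Omega(\alpha A+\varepsilon I)\nabla w\cdot\nabla\psi=0$$

for all bounded, compactly supported $\psi\in H^1(\Omega)$. Take $\psi=\chi^2\arctan w$, where $\chi\in C_0^\infty(\Omega)$ and $0\le\chi\le1$. Young's inequality and the bound $(1+w^2)\arctan^2w\le Cw^2$ yield

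$$\int_\Omega\chi^2(w-g)\arctan w\le C\|\nabla\chi\|_\infty^2\big(\alpha J(\hat u^\varepsilon)+\varepsilon\|\nabla\hat u^\varepsilon\|^2\big)\to0 .\tag{4.2}$$

For smooth $\tilde g$, integration by parts gives $\int\chi^2(w-g)\arctan\tilde g\to0$. Therefore

$$\limsup\int_\Omega\chi^2(w-\tilde g)(\arctan w-\arctan\tilde g)\le\pi\|g-\tilde g\|_{L^1}.$$

The integrand is nonnegative. It is at least some $c(\Lambda,\eta)>0$ wherever $\chi=1$, $|g|\le\Lambda$, $|g-\tilde g|\le\eta$ and $|w-g|\ge2\eta$. Thus

$$\limsup\big|\{\chi=1,\ |w-g|\ge2\eta\}\big|\le\big|\{|g|>\Lambda\}\big|+\Big(\frac1\eta+\frac\pi{c(\Lambda,\eta)}\Big)\|g-\tilde g\|_{L^1}.$$

Let $\tilde g\to g$ in $L^1$, then $\Lambda\to\infty$, and finally let $\{\chi=1\}$ exhaust $\Omega$. □

Two questions are not settled here:

- Do Theorem 2.3(b) and (c) remain true for $\gamma>0$ without the piecewise $H^1$ assumption?
- Does Theorem 3.1(b) hold on every Lipschitz domain?

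## References

[1] R. Acar and C. R. Vogel, Analysis of bounded variation penalty methods for ill-posed problems, *Inverse Problems* **10** (1994), 1217–1229.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[3] L. Angiuli, M. Miranda Jr., D. Pallara and F. Paronetto, BV functions and parabolic initial boundary value problems on domains, *Ann. Mat. Pura Appl.* **188** (2009), 297–331.

[4] M. Burger and S. Osher, Convergence rates of convex variational regularization, *Inverse Problems* **20** (2004), 1411–1421.

[5] V. Caselles, A. Chambolle and M. Novaga, Regularity for solutions of the total variation denoising problem, *Rev. Mat. Iberoam.* **27** (2011), 233–252.

[6] T. F. Chan and P. Mulet, On the convergence of the lagged diffusivity fixed point method in total variation image restoration, *SIAM J. Numer. Anal.* **36** (1999), 354–367.

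[7] E. De Giorgi, Su una teoria generale della misura $(r-1)$-dimensionale in uno spazio ad $r$ dimensioni, *Ann. Mat. Pura Appl.* **36** (1954), 191–213.

[8] L. Diening, M. Fornasier, R. Tomasi and M. Wank, A relaxed Kačanov iteration for the $p$-Poisson problem, *Numer. Math.* **145** (2020), 1–34.

[9] D. Dobson and O. Scherzer, Analysis of regularized total variation penalty methods for denoising, *Inverse Problems* **12** (1996), 601–617.

[10] D. Dobson and C. R. Vogel, Convergence of an iterative method for total variation denoising, *SIAM J. Numer. Anal.* **34** (1997), 1779–1791.

[11] C. W. Groetsch, Spectral methods for linear inverse problems with unbounded operators, *J. Approx. Theory* **70** (1992), 16–28.

[12] J. A. Iglesias, G. Mercier and O. Scherzer, A note on convergence of solutions of total variation regularized linear inverse problems, *Inverse Problems* **34** (2018), 055011.

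[13] M. Łasica and P. Rybka, Existence of $W^{1,1}$ solutions to a class of variational problems with linear growth on convex domains, *Indiana Univ. Math. J.* **70** (2021), 2427–2450.

[14] N. Marola, M. Miranda Jr. and N. Shanmugalingam, Characterizations of sets of finite perimeter using heat kernels in metric spaces, *Potential Anal.* **45** (2016), 609–633.

[15] J. Moser, On Harnack's theorem for elliptic differential equations, *Comm. Pure Appl. Math.* **14** (1961), 577–591.

[16] C. Pöschl, E. Resmerita and O. Scherzer, Discretization of variational regularization in Banach spaces, *Inverse Problems* **26** (2010), 105017.

[17] L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* **60** (1992), 259–268.

[18] A. Visintin, Strong convergence results related to strict convexity, *Comm. Partial Differential Equations* **9** (1984), 439–466.

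[19] C. R. Vogel and M. E. Oman, Iterative methods for total variation denoising, *SIAM J. Sci. Comput.* **17** (1996), 227–238.
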